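# Generic disagreement of the flat and the transport derivative in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regular functions of a probability measure, the derivative along transport variations is the gradient of the flat derivative. On the Wasserstein space over the torus we construct a Lipschitz function for which both derivatives exist and are trigonometric polynomials at every measure, although this identity fails on a residual set. We then consider four regularity conditions on Lipschitz functions having both derivatives everywhere, with flat derivative of class $C^1$ in space, and determine exactly which combinations force the identity on a residual set. If such a function is Lipschitz for $W_1$, the identity always holds at a dense set of zero-dimensional measures.

## 1. Introduction

A function $U$ on the Wasserstein space $\mathscr P(\mathbb T^d)$ can be differentiated at $\mu$ in two ways. Mixing $\mu$ with another measure gives the *flat derivative*, a scalar function $P_\mu$. Displacing the mass of $\mu$ gives the *transport derivative* (or Lions derivative), a vector field $p_\mu$. We study the identity
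$$p_\mu=\nabla P_\mu\qquad\mu\text{-a.e.}\tag{1.1}$$

This identity is used constantly in mean field games and multiagent control. It is known to hold when $P_\mu(x)$ and $\nabla P_\mu(x)$ are jointly continuous in $(\mu,x)$ (see [8, Section 2.2], [9, Proposition 5.48], [14, Corollary 2.2]). Capuani, Marigonda and Quincampoix [7] introduced *admissible variations* as a common language for several notions of derivative. Their equivalence result [7, Theorem 3.10] also assumes joint continuity. We ask how much of it survives if both derivatives exist everywhere but that assumption is dropped.

In $\mathbb R^d$ the question does not arise: for a Lipschitz function, the Gâteaux derivative determines the derivative along every differentiable curve. In $\mathscr P(\mathbb T^d)$ there are two known difficulties. First, one derivative may exist without the other, as for $\mu\mapsto\int|x|\,d\mu$ in [4, Section 4.6]. Second, at a singular measure a displacement need not be tangent to mixtures. Arroyo-Rabasa, Aussedat and Bouchitté [3] prove that $t^{-1}((\mathrm{Id}+t\phi)\sharp\mu-\mu)$ converges in the Kantorovich norm exactly when $\phi$ takes values in the tangent bundle of $\mu$ studied in [2, 5]. This suggests that (1.1) can fail at an individual singular measure. To our knowledge, the size of the set on which it can fail for one everywhere differentiable function has not been studied.

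We consider $W_2$-Lipschitz functions that have both derivatives at every measure, with each $P_\mu$ of class $C^1$. Our first result (Theorem 3.1) is that the two derivatives can be prescribed *independently* on a residual set. The prescribed data need only depend continuously on $\mu$ and satisfy the bounds required by Lipschitz continuity. For example, a $W_1$-Lipschitz function whose derivatives are trigonometric polynomials at every measure can have, at a generic measure, $P_\mu=0$ and $p_\mu$ equal to a constant unit vector.

We then consider four ways of weakening joint continuity, stated precisely in Section 2:

- (F) continuity of $P_\mu$ in $\mu$;
- (L) continuity of $p_\mu$ in $\mu$, in the sense of Lions;
- (H) slightly more than continuity of each $\nabla P_\mu$ in $x$, such as Hölder continuity;
- (C) continuity of each $p_\mu$ in $x$.

A combination of these conditions forces (1.1) on a residual set if and only if it contains (F), or (L) and (H), or (L) and (C). For every other combination, (1.1) can fail on a residual set (Corollary 4.5).

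Two further results complete the picture. Given a Borel probability on $\mathscr P(\mathbb T^d)$ concentrated on purely atomic measures, (1.1) can fail with probability arbitrarily close to one, even under all four conditions (Theorem 3.4). On the other hand, for a $W_1$-Lipschitz function it cannot fail at all singular measures: it holds at a dense set of measures of Hausdorff dimension zero (Theorem 4.6).

The constructions adapt three classical devices: Zahorski's derivatives of Pompeiu type [16], the averaging inequality of Katznelson and Stromberg [11], and the iteration in Alberti's Lusin theorem [1]. The positive results combine a Baire argument on the graph of the derivatives with Malý's Darboux theorem [12].

Section 2 contains the definitions and some elementary calculus. The examples are built in Section 3, and the positive results are proved in Section 4. Three auxiliary lemmas are collected in the Appendix.

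## 2. Two derivatives on the Wasserstein space

### 2.1. Preliminaries

Let $d\ge1$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The space $\mathscr P=\mathscr P(\mathbb T^d)$ is compact for the narrow topology. A *ball* in $\mathscr P$ is an open $W_1$-ball; balls are convex. We identify absolutely continuous measures with their densities.

For $x,y\in\mathbb T^d$, the symbol $y-x$ denotes the representative in $[-\frac12,\frac12)^d$, and $x_s=x+s(y-x)$. Given a transport plan $\pi\in\Pi(\mu,\nu)$, we set
$$W_q^\pi=\Big(\iint|y-x|^q\,d\pi\Big)^{1/q},\qquad\mu^\pi_s=x_s\sharp\pi\quad(0\le s\le1).$$
The conjugate exponent of $q\in(1,\infty)$ is $q'$.

Let $E$ be the separable Banach space of $C^1$ functions on $\mathbb T^d$ with zero Lebesgue mean, with norm $\|u\|=\|\nabla u\|_\infty$. Let $\mathcal T$ be its dense subspace of trigonometric polynomials. Writing $\langle u,\mu\rangle=\int u\,d\mu$, we have
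$$\|u\|_\infty\le\sqrt d\,\|u\|,\qquad|\langle u,\nu-\mu\rangle|\le\|u\|\,W_1(\mu,\nu).$$

### 2.2. The agreement set

**Definition 2.1.** The class $\mathcal D$ consists of the $W_2$-Lipschitz functions $U:\mathscr P\to\mathbb R$ such that for every $\mu$ there are $P_\mu\in E$ and $p_\mu\in L^2_\mu(\mathbb T^d;\mathbb R^d)$ satisfying
$$\lim_{t\to0^+}\frac{U((1-t)\mu+t\nu)-U(\mu)}t=\langle P_\mu,\nu-\mu\rangle\qquad\text{for all }\nu\in\mathscr P,\tag{2.1}$$
and, with $q=2$,
$$U(\nu)-U(\mu)-\iint p_\mu(x)\cdot(y-x)\,d\pi=o(W_q^\pi)\qquad(\nu\in\mathscr P,\ \pi\in\Pi(\mu,\nu),\ W^\pi_q\to0).\tag{2.2}$$
The subclass $\mathcal D_1$ consists of those $U$ that are $W_1$-Lipschitz and satisfy (2.2) for every $q>1$. Both derivatives are unique, and the *agreement set* of $U$ is
$$\mathcal A(U)=\{\mu\in\mathscr P:\ p_\mu=\nabla P_\mu\ \ \mu\text{-a.e.}\}.$$

*Remark 2.2.* An admissible $q$-variation from $\mu$ in the sense of [7] is a Borel family of plans $\pi_t$ with first marginal $\mu$ and $W_q^{\pi_t}=O(t)$. Condition (2.2) says exactly that $p_\mu$ is a derivative along all such families. Indeed, a sequence of plans violating (2.2) can be placed at the times $t=W_q^\pi$ and completed by the diagonal plan. The flat variation generated by $\pi$ has $W_q^{\pi_t}=t^{1/q}W_q^\pi$, so for $q>1$ it is admissible only when trivial. We therefore define the flat derivative separately, by the limit used in [8].

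We consider the following conditions on $U\in\mathcal D$.

- **(F)** The map $(\mu,x)\mapsto P_\mu(x)$ is continuous, that is, $U$ is $C^1$ in the sense of [8].
- **(L)** For every $\mu$, we have $\iint|p_\nu(y)-p_\mu(x)|^2\,d\pi\to0$ when $\pi\in\Pi(\mu,\nu)$ and $W_2^\pi\to0$.
- **(H)** The set $\{P_\mu:\mu\in\mathscr P\}$ is covered by countably many compact subsets of $E$.
- **(C)** Every $p_\mu$ has a continuous representative.

By the Arzelà–Ascoli theorem, (H) holds if every $\nabla P_\mu$ is Hölder continuous, with exponent and constant depending arbitrarily on $\mu$.

### 2.3. $W_1$-differentiable functions

We say that $V$ is *$W_1$-differentiable* at $\mu$ if there is $DV(\mu)\in E$ with
$$V(\nu)-V(\mu)-\langle DV(\mu),\nu-\mu\rangle=o(W_1(\mu,\nu)).$$
This is the notion of [4, Section 4.6], with the derivative required to be $C^1$. The usual product and chain rules hold.

A *cylindrical* function has the form $\Phi(\langle u_1,\mu\rangle,\dots,\langle u_k,\mu\rangle)$ with $\Phi$ smooth and $u_i\in\mathcal T$. It is everywhere $W_1$-differentiable. Its derivative takes values in $\mathcal T$ and is continuous from $\mathscr P$ to $E$.

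**Lemma 2.3.** *If $V$ is $W_1$-differentiable at $\mu$, then it satisfies (2.1) with $P_\mu=DV(\mu)$, and (2.2) with $p_\mu=\nabla DV(\mu)$ for every $q>1$. If $V$ is everywhere $W_1$-differentiable and $\pi\in\Pi(\mu,\nu)$, there are $t,s\in(0,1)$ such that*
$$V(\nu)-V(\mu)=\langle DV((1-t)\mu+t\nu),\nu-\mu\rangle,\tag{2.3}$$
$$V(\nu)-V(\mu)=\iint\nabla DV(\mu_s^\pi)(x_s)\cdot(y-x)\,d\pi.\tag{2.4}$$

*Proof.* For a continuous vector field $\zeta$ and any $\varepsilon>0$, we have $|\zeta(x_s)-\zeta(x)|\le\varepsilon+C_\varepsilon|y-x|^{q-1}$. Hence
$$\sup_{0\le s\le1}\iint|\zeta(x_s)-\zeta(x)|\,|y-x|\,d\pi=o(W_q^\pi).\tag{2.5}$$
Taking $\zeta=\nabla DV(\mu)$ and using $W_1(\mu,\nu)\le W_q^\pi$ gives (2.2). The equality $W_1(\mu,(1-t)\mu+t\nu)=tW_1(\mu,\nu)$ gives (2.1).

The curves $t\mapsto(1-t)\mu+t\nu$ and $s\mapsto\mu_s^\pi$ are $W_1$-Lipschitz. Thus an everywhere $W_1$-differentiable $V$ is differentiable along them, and its derivatives are the right-hand sides of (2.3) and (2.4). The mean value theorem concludes the proof. ∎

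The transport derivative is stable under the following limits.

**Lemma 2.4.** *Let cylindrical functions $U_n$ converge pointwise to $U$, and let $q>1$. Suppose that there are vector fields $p_\mu$ with*
$$c_n:=\sup_\mu\|\nabla DU_n(\mu)-p_\mu\|_{L^{q'}_\mu}\to0.$$
*Then $U$ is $W_q$-Lipschitz and satisfies (2.2) at every $\mu$. If $q=2$, it also satisfies (L).*

*Proof.* Apply (2.4) and Hölder's inequality to $U_k-U_n$, and let $k\to\infty$. This gives
$$|(U-U_n)(\nu)-(U-U_n)(\mu)|\le c_nW_q^\pi.$$
So $U$ is $W_q$-Lipschitz, and for every $n$ the remainder in (2.2) is bounded by $2c_nW_q^\pi+o(W_q^\pi)$. If $q=2$, the joint continuity of $\nabla DU_n$ gives $\|p_\nu(y)-p_\mu(x)\|_{L^2_\pi}\le2c_n+o(1)$. ∎

## 3. Functions whose derivatives disagree

All three constructions add terms of the form $\theta(\mu)\,\delta f(\langle w,\mu\rangle/\delta)$, where $\theta$ is a cutoff and $w\in\mathcal T$. For small $\delta$, such a term is uniformly small, and its derivative is close to a multiple of $w$.

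### 3.1. Prescribing both derivatives on a residual set

**Theorem 3.1.** *Let $\mu\mapsto Q_\mu\in E$ and $\mu\mapsto\xi_\mu\in C(\mathbb T^d;\mathbb R^d)$ be continuous for the uniform norm, with $\|Q_\mu\|<1$ and $\|\xi_\mu\|_\infty<1$ for all $\mu$. There exist $U\in\mathcal D_1$, $1$-Lipschitz for $W_1$, and a dense $G_\delta$ set $G\subseteq\mathscr P$ such that*

1. *if $\mu\in G$, then $P_\mu=Q_\mu$ and $p_\mu=\xi_\mu$;*
2. *if $\mu\notin G$, then $P_\mu\in\mathcal T$ and $p_\mu=\nabla P_\mu$.*

*Proof.* Let $A_0(\mu)$ be the open unit ball of $E$. For $n\ge1$ set
$$A_n(\mu)=\big\{u\in E:\ \|u\|<1,\ \ \|u-Q_\mu\|_\infty+\|\nabla u-\xi_\mu\|_{L^1_\mu}<1/n\big\}.$$
These sets are convex and decrease with $n$, and $\{(\mu,u):u\in A_n(\mu)\}$ is open in $\mathscr P\times E$. For an open set $O$, put $d_O=\min\{1,\operatorname{dist}_{W_1}(\cdot,\mathscr P\setminus O)\}$, with $d_{\mathscr P}=1$.

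*Claim 1.* There are dense open sets $\mathscr P=O_0\supseteq O_1\supseteq\cdots$ and everywhere $W_1$-differentiable functions $U_n$, with $U_0=0$, such that

- a. $DU_n$ takes values in $\mathcal T$ and is continuous from $O_n$ to $E$;
- b. $DU_n(\mu)\in A_j(\mu)$ whenever $0\le j\le n$ and $\mu\in O_j$;
- c. $|U_{n+1}-U_n|\le2^{-n}d_{O_n}^2$.

*Proof of Claim 1.* Suppose that $U_n$ and $O_n$ are given. The set
$$O'=\{\mu\in O_n:\ A_{n+1}(\mu)\neq\emptyset\}$$
is open. By Lemma A.2 it contains all finitely supported measures of $O_n$, so it is dense.

For $\bar\mu\in O'$, choose $w\in\mathcal T\setminus\{0\}$ with $DU_n(\bar\mu)+w\in A_{n+1}(\bar\mu)$. The compact segment $DU_n(\bar\mu)+[0,1]w$ lies in $A_n(\bar\mu)$. By openness and property a, there are $\eta>0$ and an open neighbourhood $N\subseteq O'$ of $\bar\mu$ such that
$$DU_n(\mu)+sw+R\in A_n(\mu),\qquad DU_n(\mu)+w+R\in A_{n+1}(\mu)\tag{3.1}$$
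for all $\mu\in N$, $s\in[-\eta,1]$ and $R\in E$ with $\|R\|\le\eta$.

Lemma A.1 gives a cylindrical partition of unity $(\theta_k)_{k\ge1}$ on $O'$ subordinate to these neighbourhoods. Let $w_k,\eta_k$ be the data for which (3.1) holds on $\operatorname{supp}\theta_k$. By Lemma A.3, there is a bounded differentiable $f_k$ with $-\eta_k\le f_k'\le1$ and $f'_k=1$ on a dense open set $\Omega_k\subseteq\mathbb R$. Define
$$h_k(\mu)=\delta_kf_k(\langle w_k,\mu\rangle/\delta_k),\qquad U_{n+1}=U_n+\sum_k\theta_kh_k.$$
Each support is compact in $O'$ and meets only finitely many others. We can therefore choose $\delta_k>0$ so small that $|h_k|\le2^{-n}d_{O'}^2$ on $\operatorname{supp}\theta_k$ and
$$\sup_\mu\|h_k(\mu)D\theta_k(\mu)\|\le2^{-k}\eta_l\qquad\text{whenever }\operatorname{supp}\theta_k\cap\operatorname{supp}\theta_l\ne\emptyset.$$

Then $|U_{n+1}-U_n|\le2^{-n}d_{O'}^2$. This proves c. It also shows that $U_{n+1}$ is $W_1$-differentiable outside $O'$, with $DU_{n+1}=DU_n$ there.

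On $O'$ the sum is locally finite. With $s_k(\mu)=f_k'(\langle w_k,\mu\rangle/\delta_k)$ and $R=\sum_lh_lD\theta_l$, we obtain
$$DU_{n+1}=\sum_k\theta_k\,(DU_n+s_kw_k+R).\tag{3.2}$$
Since $\|R\|\le\eta_k$ on $\operatorname{supp}\theta_k$, convexity and (3.1) give $DU_{n+1}(\mu)\in A_n(\mu)\cap\mathcal T$ on $O'$. Thus b holds for $U_{n+1}$ and $j\le n$.

Finally, let
$$O_{n+1}=O'\setminus\bigcup_k\{\mu\in\operatorname{supp}\theta_k:\ \langle w_k,\mu\rangle/\delta_k\notin\Omega_k\}.$$
The nonconstant affine function $\langle w_k,\cdot\rangle$ maps each ball onto a nondegenerate interval. Hence the removed sets are closed and nowhere dense. They form a locally finite family in $O'$, so $O_{n+1}$ is open and dense.

Near each point of $O_{n+1}$, the difference $U_{n+1}-U_n$ coincides with a cylindrical function, which gives a. At such a point, $s_k=1$ in every nonzero term of (3.2). The second inclusion in (3.1) then gives b for $j=n+1$. ⋄

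Set $U=\lim U_n$ and $G=\bigcap O_n$. By b with $j=0$ and (2.3), $U$ is $1$-Lipschitz for $W_1$. If $\mu\notin O_n$, then c gives $|U-U_n|\le2W_1(\cdot,\mu)^2$. Hence $U$ is $W_1$-differentiable at $\mu$ with derivative $DU_n(\mu)$, and Lemma 2.3 proves assertion 2.

*Claim 2.* At every $\mu\in G$, (2.1) holds with $Q_\mu$, and (2.2) holds with $\xi_\mu$ for every $q>1$.

*Proof of Claim 2.* Fix $j\ge1$. By b and the continuity of the data, there is a ball $B\subseteq O_j$ centred at $\mu$ such that
$$\|DU_n(\nu)-Q_\mu\|_\infty+\|\nabla DU_n(\nu)-\xi_\mu\|_{L^1_\nu}\le2/j\qquad(\nu\in B,\ n\ge j).$$
Apply (2.3) to $U_n$ and let $n\to\infty$. For any $\nu\in\mathscr P$ and small $t$, we get
$$|U((1-t)\mu+t\nu)-U(\mu)-t\langle Q_\mu,\nu-\mu\rangle|\le4t/j.$$
For $\nu\in B$ and $n\ge j$, the field $\nabla DU_n(\nu)-\xi_\mu$ is bounded by $2$, so its $L^{q'}_\nu$ norm is at most $2j^{-1/q'}$. If $W_q^\pi$ is small, all the measures $\mu_s^\pi$ lie in $B$. Using (2.4) for $U_n$ and (2.5) for $\zeta=\xi_\mu$, and letting $n\to\infty$, we obtain
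$$\Big|U(\nu)-U(\mu)-\iint\xi_\mu(x)\cdot(y-x)\,d\pi\Big|\le2j^{-1/q'}W_q^\pi+o(W_q^\pi).$$
Since $j$ is arbitrary, the claim follows, and so does the theorem. ∎

*Example 3.2.* Let $\mathbf e$ be a unit vector. Apply the theorem with $Q_\mu=0$ and $\xi_\mu=\mathbf e/2$, and multiply the resulting function by $2$. Both derivatives are trigonometric polynomials at every measure, so (H) and (C) hold. Yet $P_\mu=0$ and $p_\mu=\mathbf e$ on a residual set.

Alternatively, take $Q_\mu=-\varphi$ and $\xi_\mu=\nabla\varphi$, where $\varphi\in\mathcal T$ and $0<\|\varphi\|<1$. At every measure, the derivative along all admissible $q$-variations, $q>1$, is then the gradient of a trigonometric polynomial. At a generic measure, the flat derivative is the *opposite* of that polynomial. Thus, without joint continuity, the formula for the flat derivative in [7, Theorem 3.10 B)] can fail on a residual set.

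### 3.2. The case of a continuous transport derivative

Condition (L) alone does not prevent generic disagreement either.

**Theorem 3.3.** *Let $Q\in E$ with $0<\|Q\|<1$. There exist $U\in\mathcal D_1$ satisfying (L) and a dense $G_\delta$ set $G$ such that $\mathcal A(U)=\mathscr P\setminus G$ and*
$$P_\mu=Q\ \text{ for }\mu\in G,\qquad\|p_\mu\|_{L^1_\mu}\le\tfrac12\|\nabla Q\|_{L^1_\mu}\ \text{ for all }\mu\in\mathscr P.$$

*Proof.* Let $f(s)=\int_0^s(1+\sigma^2)^{-1/4}d\sigma$, so that $|f(s)|\le2|s|^{1/2}$. We need the following version of the inequality in [11]:
$$|f(b)-f(a)|\le4f'(a)|b-a|.\tag{3.3}$$
Put $l=|b-a|$ and $r=(1+a^2)^{1/2}$. If $l\le r/2$, then $f'\le\sqrt2f'(a)$ between $a$ and $b$. Otherwise $|f(b)-f(a)|\le2f(l/2)\le2\sqrt{2l}\le4lr^{-1/2}$. This proves (3.3).

The continuous affine function $m(\mu)=\|\nabla Q\|_{L^1_\mu}$ is positive on a dense open set. Choose a dense sequence $(\mu_n)_{n\ge0}$ of finitely supported measures with $m(\mu_n)>0$, in which every term occurs infinitely often.

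Starting from $U_0=0$, we construct cylindrical functions $U_n$ with $\|DU_n\|<1$ everywhere. Apply Lemma A.2 at $\mu_n$ to $Q$ and $\zeta=\nabla DU_n(\mu_n)$. It gives $w_n\in\mathcal T$ such that the open conditions
$$\|DU_n(\mu)+w_n\|<1,\qquad\|DU_n(\mu)+w_n-Q\|_\infty<2^{-n},\qquad\|\nabla w_n\|_{L^1_\mu}<2^{-n-3}m(\mu)$$
hold at $\mu=\mu_n$. In particular $\|w_n\|<2$. Take a cylindrical $\theta_n:\mathscr P\to[0,1]$, supported where these conditions hold, with $\theta_n(\mu_n)=1$. Set
$$h_n(\mu)=\delta_nf\Big(\frac{\langle w_n,\mu-\mu_n\rangle}{\delta_n}\Big),\qquad\chi_n(\mu)=\theta_n(\mu)f'\Big(\frac{\langle w_n,\mu-\mu_n\rangle}{\delta_n}\Big)\in[0,1].$$
With $g_n=\theta_nh_n$ and $U_{n+1}=U_n+g_n$, we have
$$DU_{n+1}=(1-\chi_n)DU_n+\chi_n(DU_n+w_n)+h_nD\theta_n.$$
By compactness, the sum of the first two terms has norm bounded by a constant less than $1$, independently of $\delta_n$. Moreover, $h_n\to0$ uniformly as $\delta_n\to0$. Choose $\delta_n$ so that $\|DU_{n+1}\|<1$, $|h_n|\le2^{-n}$, and
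$$\sup|h_n|\cdot\sup\|D\theta_n\|\le\min\Big\{\frac{2^{-n}}{\sqrt d},\ 2^{-n-3}\min_{\operatorname{supp}\theta_n}m\Big\}.$$
Write $a_n(\mu)=\|DU_n(\mu)-Q\|_\infty\le2\sqrt d$. For all $\mu,\nu$ we then have
$$\|\nabla Dg_n(\mu)\|_{L^1_\mu}\le2^{-n-2}m(\mu),\tag{3.4}$$
$$a_{n+1}(\mu)\le(1-\chi_n(\mu))\,a_n(\mu)+2^{1-n},\tag{3.5}$$
$$|g_n(\nu)-g_n(\mu)|\le(8\chi_n(\mu)+2^{-n})\,W_1(\mu,\nu).\tag{3.6}$$
The last estimate follows from (3.3) and the identity
$$g_n(\nu)-g_n(\mu)=\theta_n(\mu)\big(h_n(\nu)-h_n(\mu)\big)+h_n(\nu)\big(\theta_n(\nu)-\theta_n(\mu)\big).$$

The uniform limit $U=\lim U_n$ is $1$-Lipschitz for $W_1$. By (3.4), $\nabla DU_n(\mu)$ converges in $L^1_\mu$, uniformly in $\mu$, to a field $p_\mu$ with $\|p_\mu\|_{L^1_\mu}\le m(\mu)/2$. All these fields are bounded by $1$, so the convergence is also uniform in $L^{q'}_\mu$. Lemma 2.4 gives (2.2) for every $q>1$, as well as (L).

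It remains to find the flat derivative. The set
$$G=\Big\{\mu:\ \sum_n\chi_n(\mu)=\infty\Big\}$$
is a $G_\delta$. It contains every $\mu_n$, because $\chi_n(\mu_n)=1$ and each term is repeated infinitely often. It is contained in $\{m>0\}$.

Let $\mu\notin G$. Since $\|Dg_n(\mu)\|\le2\chi_n(\mu)+2^{-n}$, the series $\sum Dg_n(\mu)$ converges in $E$. By (3.6), the increments of $U-U_n$ at $\mu$ are bounded by $c_nW_1(\mu,\cdot)$ with $c_n\to0$. Hence $U$ is $W_1$-differentiable at $\mu$, and (1.1) holds there by Lemma 2.3.

Let $\mu\in G$ and fix $j$. Iterating (3.5) gives, for $k\ge N>j$,
$$a_k(\nu)\le2\sqrt d\prod_{n=j}^{N-1}(1-\chi_n(\nu))+2^{2-j}.$$
Choose $N$ so that the first term is less than $2^{-j}$ at $\mu$, and hence on a ball around $\mu$. On that ball $a_k\le5\cdot2^{-j}$ for all $k\ge N$. Applying (2.3) to $U_k$, as in Claim 2 above, we obtain (2.1) with $P_\mu=Q$. Since $m(\mu)>0$, we have $p_\mu\neq\nabla Q$ in $L^1_\mu$. ∎

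### 3.3. Disagreement on sets of large measure

The next result applies, for instance, to the Dirichlet–Ferguson measure [10].

**Theorem 3.4.** *Let $\mathfrak m$ be a Borel probability on $\mathscr P$ concentrated on purely atomic measures. Let $\mathbf e$ be a unit vector and $\varepsilon\in(0,1)$. There exist $U\in\mathcal D$ satisfying (F), (L), (H) and (C), and a compact set $K$ with $\mathfrak m(K)\ge1-\varepsilon$, such that $P_\mu=0$ and $p_\mu=\mathbf e$ for all $\mu\in K$.*

*Proof.* Put $\varepsilon_n=2^{-n-2}\varepsilon$ and
$$[u]_\mu=\|u\|_\infty+\|\nabla u\|_{L^2_\mu},\qquad\mathcal E_\mu(u)=\|u\|_\infty+\|\nabla u-\mathbf e\|_{L^2_\mu}.$$
We construct cylindrical functions $U_n$ and open sets $O_n$ with $\mathcal E_\mu(DU_n(\mu))<2\cdot4^{-n}$ on $O_n$. Start with $U_0=0$ and $O_0=\mathscr P$.

By Lemma A.2, the open sets
$$N_w=\{\mu\in O_n:\ \mathcal E_\mu(DU_n(\mu)+w)<2\cdot4^{-n-1}\},\qquad w\in\mathcal T,$$
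cover the purely atomic measures of $O_n$. On $N_w$ we have $[w]_\mu<3\cdot4^{-n}$. Using a countable subcover and inner regularity, choose finitely many disjoint compact sets $K_k\subseteq N_{w_k}$ with $\mathfrak m(O_n\setminus\bigcup K_k)\le\varepsilon_n$. Lemma A.1 gives cylindrical cutoffs $\theta_k$ with pairwise disjoint supports, such that $\operatorname{supp}\theta_k\subseteq N_{w_k}$ and $\theta_k=1$ on an open set $B_k\supseteq K_k$.

Let $f$ be smooth and $1$-periodic, with $|f'|\le2/\varepsilon_n$ and $f'=1$ on $\Omega=(\varepsilon_n,1)+\mathbb Z$. Define $U_{n+1}=U_n+g_n$ and $O_{n+1}$ by
$$g_n(\mu)=\sum_k\theta_k(\mu)\,\delta f\big(s+\langle w_k,\mu\rangle/\delta\big),\qquad O_{n+1}=\bigcup_k\{\mu\in B_k:\ s+\langle w_k,\mu\rangle/\delta\in\Omega\}.$$
Fix $\delta$ so small that, for all $s$ and $\mu$,
$$|g_n(\mu)|\le2^{-n},\qquad[Dg_n(\mu)]_\mu\le6\cdot4^{-n}/\varepsilon_n+2^{-n}\le25\cdot2^{-n}/\varepsilon.\tag{3.7}$$
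Averaging over $s\in[0,1]$, we find $s$ such that $\mathfrak m(O_n\setminus O_{n+1})\le2\varepsilon_n$. On $O_{n+1}\cap B_k$ we have $Dg_n=w_k$, so the induction continues. Both $\overline{O_{n+1}}$ and $\operatorname{supp}g_n$ lie in $O_n$.

The set $K=\bigcap O_n$ is therefore compact, and $\mathfrak m(K)\ge1-\varepsilon$. By (3.7) and Lemma 2.4, $U=\lim U_n$ is $W_2$-Lipschitz and satisfies (2.2) and (L), with $p_\mu=\lim\nabla DU_n(\mu)$ in $L^2_\mu$. Also, $DU_n(\mu)(x)$ converges uniformly in $(\mu,x)$ to a continuous function $P_\mu(x)$, which satisfies (2.1) by (2.3).

On $K$ these limits are $P_\mu=0$ and $p_\mu=\mathbf e$. Outside $K$, the function $U$ locally equals some $U_n$. Thus both derivatives are always trigonometric polynomials, and the proof is complete. ∎

## 4. Conditions that force agreement

Throughout this section $U\in\mathcal D$.

### 4.1. Smooth densities

Let $\mathscr S\subseteq\mathscr P$ be the dense convex set of smooth positive densities.

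**Lemma 4.1.** *Let $(\rho_z)$ be a family in $\mathscr S$, indexed by an open subset of $\mathbb R^k$ and smooth in $(z,x)$. Then $z\mapsto U(\rho_z)$ is differentiable, with partial derivatives $\int P_{\rho_z}\partial_{z_i}\rho_z\,dx$. Moreover, $\mathscr S\subseteq\mathcal A(U)$.*

*Proof.* The segment joining densities $\rho,\rho'\ge c>0$ solves the continuity equation with momentum $\nabla\Delta^{-1}(\rho-\rho')$. The Benamou–Brenier formula [15] gives $W_2(\rho,\rho')\le c^{-1/2}\|\rho-\rho'\|_{L^2}$. Hence $z\mapsto U(\rho_z)$ is locally Lipschitz, and
$$U(\rho_{z+th})=U(\rho_z+t\,\partial_h\rho_z)+O(t^2).$$
By (2.1), the derivative in direction $h$ is $\int P_{\rho_z}\partial_h\rho_z\,dx$, which is linear in $h$. For a locally Lipschitz function on $\mathbb R^k$, this implies differentiability.

Now take $\rho_t=(\mathrm{Id}+t\phi)\sharp\rho$ with $\rho\in\mathscr S$ and $\phi$ smooth. Then $\partial_t\rho_t=-\operatorname{div}(\rho\phi)$ at $t=0$. Comparison with (2.2) gives $\int(p_\rho-\nabla P_\rho)\cdot\phi\,d\rho=0$. ∎

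Compactness of the flat derivatives at smooth densities gives information at all measures.

**Lemma 4.2.** *Let $B$ be a ball, $\mathcal K\subseteq E$ a compact set, and $\varepsilon\ge0$. Suppose that $\operatorname{dist}(P_\nu,\mathcal K)\le\varepsilon$ for all $\nu\in\mathscr S\cap B$. Then, for every $\mu\in B$, we have $|p_\mu-\nabla P_\mu|\le2\varepsilon$ $\mu$-a.e.*

*Proof.* The mean value theorem on segments gives
$$|U(\nu)-U(\nu')|\le\max_{u\in\mathcal K}|\langle u,\nu-\nu'\rangle|+\varepsilon W_1(\nu,\nu')$$
on $\mathscr S\cap B$, and hence on $B$ by continuity. Fix a smooth field $\phi$ and set $\mu_t=(\mathrm{Id}+t\phi)\sharp\mu$. By compactness of $\mathcal K$,
$$\omega(t):=\max_{u\in\mathcal K}\Big|\frac{\langle u,\mu_t-\mu\rangle}t-\int\nabla u\cdot\phi\,d\mu\Big|\to0\qquad\text{as }t\to0^+.$$
Fix $s>0$ and let $\nu_t=\mu+\frac ts(\mu_s-\mu)$ for $0<t<s$. Both $\mu_t$ and $\nu_t$ are within $W_1$-distance $t\|\phi\|_{L^1_\mu}$ of $\mu$. For small $t$ it follows that
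$$|U(\mu_t)-U(\nu_t)|\le t\big(\omega(t)+\omega(s)+2\varepsilon\|\phi\|_{L^1_\mu}\big).$$
Divide by $t$ and let $t\to0$, using (2.1) and (2.2):
$$\Big|\int p_\mu\cdot\phi\,d\mu-\frac{\langle P_\mu,\mu_s-\mu\rangle}s\Big|\le\omega(s)+2\varepsilon\|\phi\|_{L^1_\mu}.$$
Letting $s\to0$ gives $|\int(p_\mu-\nabla P_\mu)\cdot\phi\,d\mu|\le2\varepsilon\|\phi\|_{L^1_\mu}$. Since smooth fields are dense in $L^2_\mu$, the assertion follows. ∎

### 4.2. Generic agreement

Let $(\psi_j)$ be the real trigonometric orthonormal basis of the mean-zero functions in $L^2(\mathbb T^d)$. Let $(\phi_j)$ be a sequence of smooth fields dense in $C(\mathbb T^d;\mathbb R^d)$. Set
$$\alpha_j(\mu)=\int P_\mu\psi_j\,dx,\qquad\beta_j(\mu)=\int p_\mu\cdot\phi_j\,d\mu.$$
Let $\tau$ be the topology on $\mathscr P$ generated by the narrow topology and these functions, and let $Z$ be the $\tau$-closure of $\mathscr S$. Topological terms still refer to the narrow topology unless $\tau$ is mentioned. Under (L), each $\beta_j$ is narrowly continuous, as one sees by integrating against optimal plans.

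**Lemma 4.3.** *The space $(Z,\tau)$ is Polish.*

*Proof.* The function $\beta_j$ is a pointwise limit of continuous difference quotients of $U$. So is $\alpha_j$, by (2.1) applied to the densities $1+\psi_j/2$ and $1$. Thus the map $\Lambda=(\alpha_j,\beta_j)_j$, with values in the Polish space $Y=(\mathbb R^2)^{\mathbb N}$, is a pointwise limit of continuous maps $\Lambda_n$. Its graph equals
$$\bigcap_k\bigcup_{n\ge k}\{(\mu,y):\ d_Y(y,\Lambda_n(\mu))<1/k\},$$
which is a $G_\delta$ in $\mathscr P\times Y$. The space $(\mathscr P,\tau)$ is homeomorphic to this graph, and $Z$ is closed in it. ∎

We shall use Malý's theorem [12]: *if a real function is differentiable on an open subset of $\mathbb R^k$, its gradient maps every compact convex subset with nonempty interior onto a connected set.*

**Theorem 4.4.** *Let $U\in\mathcal D$.*

- *A) If (F) holds, or if (L) and (C) hold, then $\mathcal A(U)$ is residual.*
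- *B) If (H) holds together with (F) or (L), then $\mathcal A(U)$ contains a dense open set.*

*Proof.* Fix a nonempty open set $O\subseteq\mathscr P$.

To prove A), fix $\varepsilon>0$. It suffices to find a ball $B\subseteq O$ and $u\in E$ with $\|P_\nu-u\|\le\varepsilon$ on $\mathscr S\cap B$. Indeed, Lemma 4.2 then shows that $\|p_\mu-\nabla P_\mu\|_{L^\infty_\mu}\le2\varepsilon$ on a dense open set, and we intersect these sets over $\varepsilon=1/n$.

Under (F), the sets $\{\mu:\|P_\mu-u\|\le\varepsilon\}$ are closed, because Lipschitz bounds pass to uniform limits. Countably many of them cover $\mathscr P$, so Baire's theorem gives $B$.

Under (L), the sets
$$\{\mu:\ |p_\mu-\phi_j|\le\varepsilon/2\ \ \mu\text{-a.e.}\}=\bigcap_i\Big\{\mu:\ \int(p_\mu-\phi_j)\cdot\phi_i\,d\mu\le\frac\varepsilon2\int|\phi_i|\,d\mu\Big\}$$
are closed. By (C) they cover $\mathscr P$, so one of them contains a ball $B\subseteq O$. Lemma 4.1 gives $\|P_\nu-P_{\nu'}\|\le\varepsilon$ for $\nu,\nu'\in\mathscr S\cap B$. This proves A).

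To prove B), let $(\mathcal K_m)$ be the compact sets in (H). By Lemma 4.2 with $\varepsilon=0$, it suffices to find $m$ and a ball $B\subseteq O$ such that $P_\nu\in\mathcal K_m$ on $\mathscr S\cap B$. Under (F), the sets $\{\mu:P_\mu\in\mathcal K_m\}$ are closed, and Baire's theorem applies directly.

Assume now (L). The same sets are $\tau$-closed, because $\mathcal K_m$ is compact and an element of $E$ is determined by its Fourier coefficients. By Lemma 4.3, one of them contains a nonempty relatively $\tau$-open subset of $Z\cap O$. This subset contains some $\mu_0\in\mathscr S$. Since the $\beta_j$ are narrowly continuous, there are a ball $B\subseteq O$ centred at $\mu_0$, an integer $J$ and $\delta>0$ such that
$$\nu\in\mathscr S\cap B,\quad\gamma(\nu):=\max_{j\le J}|\alpha_j(\nu)-\alpha_j(\mu_0)|<2\delta\quad\Longrightarrow\quad P_\nu\in\mathcal K_m.\tag{4.1}$$

*Claim.* After shrinking $B$, the function $\gamma$ omits the value $\delta$ on $\mathscr S\cap B$.

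*Proof of the Claim.* Otherwise there are $\nu_k\in\mathscr S$ with $\nu_k\to\mu_0$ and $\gamma(\nu_k)=\delta$. By (4.1), along a subsequence $P_{\nu_k}\to Q$ in $E$. Lemma 4.1 and (L) give, for every $j$,
$$\int\nabla Q\cdot\phi_j\,d\mu_0=\lim_k\beta_j(\nu_k)=\beta_j(\mu_0)=\int\nabla P_{\mu_0}\cdot\phi_j\,d\mu_0.$$
Since $\mu_0$ has full support, $Q=P_{\mu_0}$. Hence $\gamma(\nu_k)\to0$, a contradiction. ⋄

Given $\nu\in\mathscr S\cap B$, consider
$$\rho_{t,z}=(1-t)\mu_0+t\nu+\sum_{j\le J}z_j\psi_j.$$
For small $r>0$, these densities lie in $\mathscr S\cap B$ when $(t,z)$ is in a neighbourhood of the box $[0,1]\times[-r,r]^J$. By Lemma 4.1, $U(\rho_{t,z})$ is differentiable there, and its derivative in $z_j$ is $\alpha_j(\rho_{t,z})$. By Malý's theorem, the values of $\gamma(\rho_{t,z})$ on the box form an interval. This interval contains $0$ and omits $\delta$. Thus $\gamma(\nu)<\delta$, and (4.1) gives $P_\nu\in\mathcal K_m$. ∎

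Together with Section 3, this settles all combinations of the four conditions.

**Corollary 4.5.** *Let $\Sigma$ be a set of conditions among (F), (L), (H), (C). Every $U\in\mathcal D$ satisfying $\Sigma$ has a residual agreement set if and only if $\Sigma$ contains (F), or both (L) and (H), or both (L) and (C). In all other cases, some $U\in\mathcal D_1$ satisfying $\Sigma$ has a meagre agreement set.*

*Proof.* Sufficiency is Theorem 4.4. In the remaining cases, either $\Sigma\subseteq\{\text{(H)},\text{(C)}\}$ and Example 3.2 applies, or $\Sigma=\{\text{(L)}\}$ and Theorem 3.3 applies. ∎

Part B) of Theorem 4.4 also shows that one cannot take $\varepsilon=0$ in Theorem 3.4 when $\mathfrak m$ has full support.

### 4.3. Agreement at singular measures

Our last result uses none of the four conditions. It is in the spirit of Preiss's theorem [13] that certain small $G_\delta$ sets contain a point of differentiability of every Lipschitz function.

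**Theorem 4.6.** *Let $U\in\mathcal D$ be $W_1$-Lipschitz, and let $X\subseteq\mathscr P$ be a $G_\delta$ set containing all finitely supported measures. Then $\mathcal A(U)\cap X$ is dense in $\mathscr P$. In particular, (1.1) holds at a dense set of measures, each carried by a set of Hausdorff dimension zero.*

*Proof.* Applying (2.1) with $\nu=\delta_x$ and $\nu=\delta_y$ shows that $\|P_\mu\|$ is at most the $W_1$-Lipschitz constant of $U$. By the Arzelà–Ascoli theorem, $\tau$-convergence therefore implies uniform convergence of the flat derivatives.

*Claim 1.* The set $\mathcal A(U)\cap Z$ is residual in $(Z,\tau)$.

*Proof of Claim 1.* Fix $\varepsilon>0$. The sets $Z_u=\{\mu\in Z:\|P_\mu-u\|\le\varepsilon\}$, $u\in E$, are $\tau$-closed, and countably many of them cover $Z$. By Lemma 4.3, the union of their interiors in $(Z,\tau)$ is $\tau$-dense in $Z$.

A point $\mu$ in the interior of $Z_u$ is a $\tau$-limit of measures $\nu_k\in\mathscr S\cap Z_u$. By Lemma 4.1,
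$$\int(p_\mu-\nabla u)\cdot\phi_j\,d\mu=\lim_k\int(\nabla P_{\nu_k}-\nabla u)\cdot\phi_j\,d\nu_k\le\varepsilon\int|\phi_j|\,d\mu$$
for all $j$. Hence $|p_\mu-\nabla P_\mu|\le2\varepsilon$ $\mu$-a.e. Intersecting over $\varepsilon=1/n$ proves the claim. ⋄

*Claim 2.* If an open set $O$ contains all finitely supported measures, then $O\cap Z$ is $\tau$-dense in $Z$.

*Proof of Claim 2.* Fix $\mu\in\mathscr S$, with density $\rho$, and an integer $J$. Write $\Lambda^J=(\alpha_1,\dots,\alpha_J,\beta_1,\dots,\beta_J)$. It suffices to find $\mu'\in O\cap\mathscr S$ with $W_1(\mu',\mu)$ and $|\Lambda^J(\mu')-\Lambda^J(\mu)|$ arbitrarily small.

Put $f_j=\psi_j/\rho$. For $z=(a,b)\in\mathbb R^J\times\mathbb R^J$ and $\nu\in\mathscr P$, define
$$\Phi_b=\mathrm{Id}+\sum_{j\le J}b_j\phi_j,\qquad T_z\nu=\Phi_b\sharp\Big[\Big(1+\sum_{j\le J}a_j(f_j-\langle f_j,\nu\rangle)\Big)\nu\Big],\qquad\Psi_\nu(z)=U(T_z\nu).$$
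We restrict $z$ to a small closed ball, independent of $\nu$, on which $\Phi_b$ is a diffeomorphism and the weight is positive. Then $T_z\nu$ is jointly continuous, and $T_z$ preserves both $\mathscr S$ and the set of finitely supported measures.

For $\nu\in\mathscr S$ and $P=P_{T_z\nu}$, Lemma 4.1 gives
$$\partial_{a_j}\Psi_\nu(z)=\int(P\circ\Phi_b)(f_j-\langle f_j,\nu\rangle)\,d\nu,\qquad\partial_{b_j}\Psi_\nu(z)=\int\nabla P\cdot(\phi_j\circ\Phi_b^{-1})\,d(T_z\nu).$$
On the other hand,
$$\langle f_j,\mu\rangle=0,\qquad\alpha_j(T_z\nu)=\int Pf_j\,d\mu,\qquad\beta_j(T_z\nu)=\int\nabla P\cdot\phi_j\,d(T_z\nu).$$
Since $\|P\|$ is uniformly bounded, there is $C$, independent of $z$ and $\nu\in\mathscr S$, such that
$$|\nabla\Psi_\nu(z)-\Lambda^J(T_z\nu)|+W_1(T_z\nu,\mu)\le C\big(|z|+W_1(\nu,\mu)\big).\tag{4.2}$$
In particular, $\nabla\Psi_\mu(0)=\Lambda^J(\mu)$.

Let $\ell(z)=U(\mu)+\Lambda^J(\mu)\cdot z$ and fix $\eta>0$. Choose $r\in(0,\eta)$ with $|\Psi_\mu-\ell|\le\eta r/2$ for $|z|\le r$. The set
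$$\{\nu:\ T_z\nu\in O\text{ for all }|z|\le r\}$$
is open by compactness of $\{|z|\le r\}$. It is dense because it contains all finitely supported measures. So it contains some $\nu\in\mathscr S$ so close to $\mu$ that $W_1(\nu,\mu)\le\eta$ and $|\Psi_\nu-\ell|\le\eta r$ for $|z|\le r$.

The function $\Psi_\nu(z)-\ell(z)+3\eta|z|^2/r$ is at most $\eta r$ at the origin and at least $2\eta r$ on $|z|=r$. It therefore has an interior minimum point $z$, at which $|\nabla\Psi_\nu(z)-\Lambda^J(\mu)|\le6\eta$. By (4.2), the measure $\mu'=T_z\nu\in O\cap\mathscr S$ satisfies
$$|\Lambda^J(\mu')-\Lambda^J(\mu)|+W_1(\mu',\mu)\le(6+2C)\eta.$$
This proves the claim. ⋄

By the two claims, $\mathcal A(U)\cap X\cap Z$ is residual in the Polish space $(Z,\tau)$. It is thus $\tau$-dense in $Z\supseteq\mathscr S$, and hence narrowly dense in $\mathscr P$.

For the last assertion, let $O_n$ be the set of measures giving mass greater than $1-2^{-n}$ to some finite union of open balls of $\mathbb T^d$ whose radii satisfy $\sum r_i^{1/n}<2^{-n}$. Each $O_n$ is open and contains all finitely supported measures. If $\mu\in X=\bigcap O_n$, the lower limit of the corresponding unions has Hausdorff dimension zero, and it carries $\mu$ by the Borel–Cantelli lemma. ∎

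## Appendix A. Auxiliary lemmas

**Lemma A.1.** *Let $O\subseteq\mathscr P$ be open. For each compact $K\subseteq O$ there is a cylindrical $\theta:\mathscr P\to[0,1]$, supported in $O$ and equal to $1$ near $K$. Every cover of $O$ by open subsets has a subordinate countable partition of unity by cylindrical functions, such that each compact subset of $O$ meets only finitely many supports.*

*Proof.* The maps $\langle u,\cdot\rangle$, $u\in\mathcal T$, generate the topology of $\mathscr P$. This gives the first assertion when $K$ is a point. For general $K$, take a finite subcover and $\theta=1-\prod(1-\theta_i)$.

Next, exhaust $O$ by compact sets $K_m\subseteq\operatorname{int}K_{m+1}$, with $K_m=\emptyset$ for $m\le0$. Cover $K_m\setminus\operatorname{int}K_{m-1}$ by finitely many sets $\{\vartheta=1\}$, where each cutoff $\vartheta$ is supported in a member of the cover and away from $K_{m-2}$. Enumerate all these cutoffs and set $\theta_k=\vartheta_k\prod_{j<k}(1-\vartheta_j)$. ∎

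The next lemma expresses the known fact that an atomic measure has trivial tangent bundle (cf. [2, 3, 5]).

**Lemma A.2.** *Let $\mu\in\mathscr P$ be purely atomic. Let $Q\in E$ and $\zeta\in C(\mathbb T^d;\mathbb R^d)$ satisfy $\|Q\|<M$ and $\|\zeta\|_\infty<M$. For all $r\in[1,\infty)$ and $\varepsilon>0$, there is $u\in\mathcal T$ with*
$$\|u\|<M,\qquad\|u-Q\|_\infty+\|\nabla u-\zeta\|_{L^r_\mu}<\varepsilon.$$

*Proof.* Choose atoms $y_1,\dots,y_k$ whose complement has mass less than $(\varepsilon/4M)^r$. Choose $\eta>0$ with $\max\{\|Q\|,\|\zeta\|_\infty\}+2M\eta<M$. Let $\kappa\in C_c^\infty(\mathbb R^d;[0,1])$ equal $1$ near the origin and satisfy $|z||\nabla\kappa(z)|\le\eta$; a slowly varying function of $\log|z|$ will do. Define
$$v(x)=Q(x)+\sum_i\kappa\Big(\frac{x-y_i}\delta\Big)\big(\zeta(y_i)-\nabla Q(y_i)\big)\cdot(x-y_i).$$
For small $\delta$, the terms of the sum have disjoint supports, and $\nabla v(y_i)=\zeta(y_i)$. On the $i$-th support, $\nabla v$ is within $2M\eta+o(1)$ of a convex combination of $\nabla Q(y_i)$ and $\zeta(y_i)$ as $\delta\to0$. Hence, for small $\delta$, we have $\|\nabla v\|_\infty<M$ and $\|\nabla v-\zeta\|_{L^r_\mu}<\varepsilon/2$. Moreover, $v\to Q$ uniformly. It remains to subtract the mean of $v$ and approximate in $E$ by a trigonometric polynomial. ∎

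**Lemma A.3.** *For every $\eta>0$ there is a bounded differentiable $f:\mathbb R\to\mathbb R$ with $-\eta\le f'\le1$ and $f'=1$ on a dense open set.*

*Proof.* We use two classical facts (see [16] and [6, Chapter II]). First, if every point of an $F_\sigma$ set $A\subseteq\mathbb R$ is a density point of $A$, then there is an approximately continuous $g:\mathbb R\to[0,1]$ with $\{g>0\}=A$. Second, a bounded approximately continuous function is everywhere the derivative of its indefinite integral.

Take a nowhere dense compact set $K\subset(0,1)$ of measure greater than $1/(1+\eta)$. Let $A\subseteq K$ be an $F_\sigma$ set of the same measure consisting of density points of $K$, and let $g$ be as above. For large $N$, the approximately continuous function $\min\{1,Ng\}$ has integral $c>1/(1+\eta)$. Let $\tilde g$ be its $1$-periodic extension from $[0,1]$. Then
$$f(s)=\int_0^s\big(1-\tilde g(\sigma)/c\big)\,d\sigma$$
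is periodic and differentiable, satisfies $-\eta\le f'\le1$, and has $f'=1$ outside $K+\mathbb Z$. ∎
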